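\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
\large\textbf{Adaptive Supremum Norm Rates without Mixing:\\ Gibbs Samplers for Sparse Wavelet Priors and the Hardness of Posterior Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Contraction theorems describe the exact posterior, whereas a statistician sees the output of a Markov chain. We separate the two in Gaussian nonparametric regression on $[0,1]^d$ with isotropic wavelets. For $d\ge3$, a Gaussian slab and slab weight $n^{-A}$ with $A$ large, we show that sampling from the spike-and-slab posterior is NP-hard under randomized reductions. This holds for any total variation error below one, and on data generated by the model itself, with a smooth truth and a design density uniformly close to one. Nevertheless, after $O(\log n)$ iterations and $O(n)$ operations in all, a Gibbs sampler for the same posterior, started from any bounded value, produces draws that attain the adaptive minimax supremum norm rate for the function and its derivatives. The positive result holds in every dimension, for unknown variance, for any design density bounded away from zero and infinity, and for every positive smoothness up to that of the wavelets. It covers independent, symmetric and unimodal priors that are sparse enough relative to the design bounds. Its proof rests on writing the regression posterior exactly as a mixture of white noise posteriors.
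\end{abstract}

\noindent\textbf{Keywords:} Supremum norm, Spike-and-slab, Gibbs sampler, Data augmentation, Spatial adaptation, NP-hardness.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62G20, 65C05, 68Q17

\section{Introduction}
We observe pairs $(X_i,Y_i)$ with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\in[0,1]^d$ and the errors are independent $\mathrm N(0,\sigma_0^2)$ variables, independent of the design. The aim is to recover $f_0$ and its derivatives uniformly, without knowing its smoothness $\alpha$. The minimax rate for $f_0$ is $(\log n/n)^{\alpha/(2\alpha+d)}$ (Stone \cite{stone}).

Posterior rates for this loss with known smoothness are due to Gin\'e and Nickl \cite{gn11}, Castillo \cite{cas} and Yoo and Ghosal \cite{yg}. Hoffmann et al.~\cite{hrs} showed that a wavelet spike-and-slab prior adapts to $\alpha$ in white noise, where the posterior is a product measure. Yoo, Rivoirard and Rousseau \cite{yrr}, whose paper is our starting point, sought an implementable counterpart for \eqref{eq:model}. They compare the conditional law of each coefficient with a ``quasi-white noise'' posterior. Their argument allows anisotropy, but needs an almost uniform design and average smoothness above $d/2$. They ask whether such a limit is intrinsic, and they point to the lack of an explicit passage from white noise to regression posteriors. The same threshold appears in later work for $d=1$. Naulet \cite{nau} loses a logarithm below it in density estimation. Ro\v ckov\'a and Rousseau \cite{rr} prove spatial adaptation in regression for Haar wavelet priors above it, and use a different, piecewise constant prior below it.

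All these theorems concern the exact posterior. In regression the spike-and-slab posterior is a mixture of exponentially many components, and it is explored by Markov chains. The usual way to transfer a contraction rate to a chain is to bound its mixing time. We show that this way is blocked, and that the rate transfers all the same.

\begin{enumerate}
\item In dimension $d\ge3$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm approximates the posterior of a sufficiently sparse Gaussian spike-and-slab prior uniformly over smooth truths and nearly uniform design densities (Theorem \ref{th:hard}). The error is measured in total variation and averaged over the data.
\item A two-block Gibbs sampler, each step of which draws from a white noise posterior, reaches the minimax supremum norm neighbourhood of $f_0$ in $O(\log n)$ steps, at total cost $O(n)$ (Theorem \ref{th:main}). It adapts to global and local smoothness, with no lower limit on $\alpha$. The design need not be close to uniform, and its density need not be known or continuous. The prior must be sparse enough, in the sense of Assumption \ref{as:prior}.
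\item Under the same assumptions, the ordinary one-coordinate Gibbs sampler has the same guarantee for all but a vanishing fraction of its iterates, once the number of sweeps is large compared with $n$ (Theorem \ref{th:single}).
\end{enumerate}

Polynomial time samplers for sparse linear regression are known under a separation condition on the signal (Yang et al.~\cite{ywj}), for nearly isometric random designs with a signal drawn from the prior (Kumar et al.~\cite{k1,k2}), and when an auxiliary law is log-concave (Montanari and Wu \cite{mw}). A H\"older function may have many coefficients at the selection threshold, and a nonuniform design keeps the Gram matrix at a fixed distance from the identity. On the negative side, slow mixing or slow hitting is known for particular chains (Kim and Ro\v ckov\'a \cite{kr}, Bandeira et al.~\cite{bmnw}). Hardness for arbitrary matrices and responses follows from Natarajan \cite{nat}, as noted in \cite{mw}. In Theorem \ref{th:hard} the basis is fixed, and neither the design points nor the noise can be chosen. To our knowledge this kind of hardness is new for nonparametric regression, as is the supremum norm guarantee for chains that need not mix.

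Several tools are borrowed. The augmentation behind our sampler is that of Ghosh and Clyde \cite{gc}; see also Figueiredo and Nowak \cite{fn} and \cite{mw}. It turns the chain into a random form of iterative thresholding \cite{bd}. We localize with exponential weights in the manner of Combes and Thomas \cite{ct}. The entropy argument for the one-coordinate sampler is the local stationarity principle of Liu et al.~\cite{liu}. The hardness proof uses the comparison of surface energy with random fields due to Imry and Ma \cite{im}. The main new steps are a pointwise bound for arbitrary thresholding sequences (Proposition \ref{prop:key}) and a reduction that survives the regression noise.

Section 2 fixes notation and Section 3 gives the assumptions. Section 4 treats the samplers and Section 5 the hardness of sampling. Proofs are in Section 6, and auxiliary lemmas in Section 7.

\section{Notations}
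We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for a constant $C$, and $a_n\asymp b_n$ if the reverse also holds. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ is the inner product of $L_2([0,1]^d)$, and $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$, with norm $\|\cdot\|_n$. The last two are also applied to vectors in $\mathbb R^n$. For a multi-index $r$, $D^r$ is the partial derivative of order $|r|$. A set used as a subscript selects a subvector or a principal submatrix, and $\one$ is a vector of ones. Total variation distance takes values in $[0,1]$.

\section{Wavelet series with sparse priors}
We use the boundary corrected Daubechies wavelets of \cite{cdv}, with $\eta\ge1$ continuous derivatives and more than $\eta$ vanishing moments. For $j\ge J_0$, let $V_j$ be the tensor product approximation space, $\{\varphi_{j,k}\}$ its orthonormal basis of father wavelets, and $K_j$ the orthogonal projection onto it. The mother wavelets $\psi_\lambda$ of level $|\lambda|=j$ are the products of univariate fathers and mothers of level $j$ with at least one mother. They form an orthonormal basis of $V_{j+1}\ominus V_j$. The $\varphi_{J_0,k}$ are included among the $\psi_\lambda$, with level $J_0-1$. The supports at level $j$ have diameter $\lesssim2^{-j}$ and bounded overlap, and
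\begin{equation}\label{eq:wav}
\|D^r\psi_\lambda\|_\infty\lesssim2^{|\lambda|(d/2+|r|)},\qquad|r|\le\eta .
\end{equation}
The same holds for the $\varphi_{j,k}$, and $K_j$ reproduces polynomials of degree at most $\eta$. For $0<\alpha\le\eta$, the Besov ball $\mathcal B^\alpha_{\infty,\infty}(R)$ consists of the continuous $f$ with $|\langle f,\psi_\lambda\rangle|\le R2^{-|\lambda|(\alpha+d/2)}$ for all $\lambda$.

Let $J_n$ be the largest integer with $p:=2^{dJ_n}\le n/(\log n)^2$. Put $\Lambda=\{\lambda:|\lambda|<J_n\}$ and $f_\theta=\sum_{\lambda\in\Lambda}\theta_\lambda\psi_\lambda$. Further, let
\[
\tau_n=\sqrt{\log n/n},\quad\rho_n=n^{-1-\eta},\quad\Gamma_{\lambda\mu}=\langle\psi_\lambda,\psi_\mu\rangle_n,\quad y_\lambda=\langle Y,\psi_\lambda\rangle_n .
\]

\begin{assumption}[Design]\label{as:design}
There are constants $a,b>0$ such that $\Gamma\succeq aI$ and each closed dyadic cube of side $2^{-J_n}$ contains at most $bn/p$ design points.
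\end{assumption}

By Lemma \ref{lem:design}, this holds for regular grids and their perturbations. It also holds, with probability at least $1-e^{-c(\log n)^2}$, for a sample from any density bounded away from zero and infinity. In Section 4 we condition on the design.

\begin{assumption}[Prior]\label{as:prior}
The $\theta_\lambda$ are independent. The law $\pi_\lambda$ of $\theta_\lambda$, which may depend on $n$, consists of a possible atom at zero and an even density that is nonincreasing on $(0,\infty)$. For constants $A,A'$:
\begin{enumerate}
\item[(i)] $\pi_\lambda(|\theta|>\rho_n)\le n^{-A}$ for every mother wavelet;
\item[(ii)] for each fixed $u$ and large $n$, $\pi_\lambda(|\theta-z|\le n^{-1/2})\ge n^{-A'}$ for all $\lambda$ and all $|z|\le u$.
\end{enumerate}
The variance $\sigma^2$ has an independent inverse gamma prior with fixed parameters $(\beta_1,\beta_2)$, or is fixed at $\sigma_0^2$ if this is known.
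\end{assumption}

The main example is the spike-and-slab prior $(1-\omega_\lambda)\delta_0+\omega_\lambda\pi$, with a Gaussian, Laplace or Student slab $\pi$ and $n^{-A''}\le\omega_\lambda\le n^{-A}$. Father coefficients may have $\omega_\lambda=1$. Continuous priors are allowed too, for instance the horseshoe with global scale $n^{-A-2-\eta}$.

\section{Adaptive contraction of Gibbs samplers}
In white noise with noise level $s$, the posterior of one coefficient given the observation $z$ is
\[
\Pi_\lambda(d\theta\mid z,s)\propto e^{-(\theta-z)^2/(2s^2)}\pi_\lambda(d\theta).
\]
Let $L$ be the largest absolute row sum of the matrix $(\langle\varphi_{J_n,k},\varphi_{J_n,l}\rangle_n)$, which represents $\Gamma$ in another orthonormal basis. Each row has a bounded number of nonzero entries, each $\lesssim b$. Hence $\Gamma\preceq LI$ and $a\le L\le C_\psi b$, where $C_\psi$ depends only on the basis. With $c_0=a/(2C_\psi b)$,
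\[
T:=I-\Gamma/L\qquad\text{satisfies}\qquad0\preceq T\preceq(1-c_0)I .
\]
One iteration of the \emph{white noise sampler} moves from $\theta$ to $\theta'$ as follows.
\begin{enumerate}
\item Draw $\sigma$ from its conditional posterior given $\theta$, and put $s=\sigma/\sqrt{nL}$.
\item Draw $\zeta\sim\mathrm N(0,T)$, and put $z=\theta+(y-\Gamma\theta)/L+s\zeta$.
\item Draw $\theta'_\lambda\sim\Pi_\lambda(\cdot\mid z_\lambda,s)$ independently for $\lambda\in\Lambda$.
\end{enumerate}
When counting operations, we give unit cost to arithmetic, to evaluating a wavelet, and to a draw from a normal law, a gamma law or $\Pi_\lambda$. For a Gaussian slab, $\Pi_\lambda$ is an explicit mixture of an atom and a normal law.

\begin{proposition}\label{prop:exact}
Let Assumptions \ref{as:design} and \ref{as:prior} hold. If $\theta$ has the posterior distribution and $(\sigma,z)$ is drawn by steps 1 and 2, then the law of $\theta$ given $(Y,\sigma,z)$ is $\bigotimes_\lambda\Pi_\lambda(\cdot\mid z_\lambda,s)$. Thus the posterior is a mixture of white noise posteriors, and it is invariant for the sampler. After $O(n)$ preliminary operations, each iteration costs $O(n/(\log n)^2)$.
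\end{proposition}

We state the rates through an oracle inequality that holds at all points at once.

\begin{definition}
A level $J\in[J_0,J_n]$ is \emph{admissible at $x$} if
\[
|(f_0-K_Jf_0)(x')|\le\tau_n2^{Jd/2}(1+2^J\|x'-x\|)^\eta\qquad\text{for all }x'\in[0,1]^d .
\]
Let $\cG_n(M)$ be the set of $\theta$ such that, for every $x$ and every $J$ admissible at $x$,
\begin{gather*}
|D^r(f_\theta-K_Jf_0)(x)|\le M\tau_n2^{J(d/2+|r|)}\quad\text{for }|r|\le\eta,\\
|\theta_\lambda|\le\rho_n\quad\text{whenever }x\in\supp\psi_\lambda\text{ and }|\lambda|\ge J+M .
\end{gather*}
\end{definition}

\begin{theorem}[Minimax draws in linear time]\label{th:main}
Fix $\xi\ge1$ and $R>0$. Let Assumptions \ref{as:design} and \ref{as:prior} hold with $A\ge A_0:=324(\xi+1)/c_0^3$. There are constants $M,C$ such that the following holds for large $n$, uniformly over $\|f_0\|_\infty\le R$. The white noise sampler $(\theta^t)$, started at any $\theta^0$ with $\|\theta^0\|\le R$, satisfies
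\[
\mathrm P\bigl(\theta^t\in\cG_n(M)\text{ for all }C\log n\le t\le n^\xi\bigr)\ge1-n^{-\xi},
\]
where the probability is over the errors and the chain. Moreover, $\mathrm E\,\Pi(\theta\notin\cG_n(M)\mid Y)\le n^{-\xi}$.
\end{theorem}

The set $\cG_n(M)$ is convex, so averages of these draws belong to it as well. The next result translates membership into rates. Its last part uses the self-similarity condition of \cite{gn10}.

\begin{corollary}\label{cor:rates}
Fix $M,R,c,\alpha_0>0$. For large $n$, every $\theta\in\cG_n(M)$ has the following properties.
\begin{enumerate}
\item[(a)] If $f_0\in\mathcal B^\alpha_{\infty,\infty}(R)$ with $\alpha_0\le\alpha\le\eta$, then for $|r|<\alpha$,
\[
\|D^rf_\theta-D^rf_0\|_\infty\lesssim(\log n/n)^{(\alpha-|r|)/(2\alpha+d)} .
\]
\item[(b)] At every $x$ where $|f_0(x')-P(x')|\le R\|x'-x\|^{\alpha(x)}$ for all $x'$, with a polynomial $P$ of degree at most $\eta$ and $\alpha_0\le\alpha(x)\le\eta$, we have $|f_\theta(x)-f_0(x)|\lesssim(\log n/n)^{\alpha(x)/(2\alpha(x)+d)}$.
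\item[(c)] In (a), suppose also that $\|f_0-K_jf_0\|_\infty\ge c2^{-j\alpha}$ for all $j\ge J_0$. Let $\widehat J$ be the least $j\ge J_0$ such that $|\theta_\lambda|\le\rho_n$ for all $|\lambda|\ge j$. For a constant $M'$ not depending on $\alpha$, the band $f_\theta\pm M'\tau_n2^{\widehat Jd/2}$ contains $f_0$, and its width is $\lesssim(\log n/n)^{\alpha/(2\alpha+d)}$.
\end{enumerate}
\end{corollary}

The \emph{one-coordinate Gibbs sampler} picks one of the $p+1$ coordinates of $(\theta,\sigma)$ uniformly and redraws it from its conditional posterior. For $\theta_\lambda$, this conditional law is the quasi-white noise posterior of \cite{yrr}.

\begin{theorem}\label{th:single}
Under the assumptions of Theorem \ref{th:main}, draw $\theta^0$ from the prior conditioned on $\|\theta\|\le1$, and draw $\sigma$ from its conditional posterior. There is a constant $M$ such that, for large $n$ and all $N\ge1$, the one-coordinate sampler satisfies
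\[
\frac1{N(p+1)}\sum_{0\le t<N(p+1)}\mathrm P\bigl(\theta^t\notin\cG_n(M)\bigr)\lesssim\frac nN+n^{-\xi}.
\]
\end{theorem}

\subsection{Discussion on the range of adaptation}
The series in \cite{yrr} has $\sqrt{n/\log n}$ terms, and its bias alone excludes $\alpha<d/2$. Theorem \ref{th:main} shows that with a longer series no such limit remains for isotropic smoothness, either for the posterior or for the chains. The statement about the posterior is deduced from the one about the chain by invariance, and no tests are used.

There are two restrictions. First, we use a common level in all directions, so we do not obtain the adaptation to unknown anisotropy studied in \cite{yrr}. Second, $A_0$ grows with $b/a$, and we have not optimized it. It does not depend on $f_0$ or $\sigma_0$, and $a,b$ can be computed from the design.

\section{The complexity of posterior sampling}
One may hope to explain Theorems \ref{th:main} and \ref{th:single} by rapid mixing, or to find a better sampler that does mix. The next theorem is an obstruction to both. Here the $X_i$ are drawn independently from a density $g$. An algorithm is a probabilistic Turing machine that runs in time polynomial in $n$ and may read the binary digits of the data. Write $S(\theta)=\{\lambda:\theta_\lambda\ne0\}$.

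\begin{theorem}[Hardness on data from the model]\label{th:hard}
Let $d\ge3$, let $\sigma_0=1$ be known, and let the $\theta_\lambda$ be independent with law $(1-n^{-A})\delta_0+n^{-A}\mathrm N(0,1)$, for a fixed integer $A\ge32$. Fix $0<\alpha\le\eta$, $R>0$ and $0<\nu\le1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, every algorithm with output $\widehat S\subset\Lambda$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\substack{f_0\in\mathcal B^\alpha_{\infty,\infty}(R)\\ \|g-1\|_\infty\le\nu}}\mathrm E_{f_0,g}\bigl\|\mathrm P(\widehat S\in\cdot\mid X,Y)-\Pi(S(\theta)\in\cdot\mid X,Y)\bigr\|_{\mathrm{TV}}=1 .
\]
\end{theorem}

For large $A$, Theorems \ref{th:main} and \ref{th:hard} apply to the same prior and the same data. The draws are then minimax over the whole class, while for some of its members their law is almost singular to the posterior.

The proof places a cube of $\ell^3$ coefficients at the selection threshold. The design couples neighbouring coefficients, so that the posterior prefers to select or discard the whole cube. Cutting the cube in two costs a multiple of $\ell^2$, while the noise contributes only a multiple of $\ell^{3/2}$. The cubes therefore act as reliable binary variables, and they can encode an independent set problem. This is where $d\ge3$ is needed; the cases $d=1,2$ remain open. The hard pair $(f_0,g)$ depends on $n$, and $g$ oscillates on a fine scale.

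\section{Proofs}
\subsection{Proofs of the results in Section 4}
Constants may depend on $\xi,R,\sigma_0,a,b$, the basis and the prior. We take $n$ large throughout.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Given $(\theta,\sigma)$, let $w\sim\mathrm N(T^{1/2}\theta,s^2I)$. Then $z=y/L+T^{1/2}w$ has the law prescribed in step 2. As a function of $\theta$, the likelihood times the density of $w$ is proportional to
\[
\exp\Bigl\{-\frac{\theta^\top(\Gamma/L)\theta-2\theta^\top y/L+\theta^\top T\theta-2\theta^\top T^{1/2}w}{2s^2}\Bigr\}=\exp\Bigl\{-\frac{\|\theta\|^2-2\theta^\top z}{2s^2}\Bigr\}.
\]
This depends on $w$ only through $z$, which gives the conditional law and the invariance.

In the basis $\{\varphi_{J_n,k}\}$, the vector $y$ and the $O(p)$ nonzero entries $\Gamma_{kl}$ are computed in $O(n)$ operations, as is $\|Y\|_n$. A change of basis costs $O(p)$ by the fast wavelet transform. Hence so do $\Gamma\theta$ and $\|Y-f_\theta\|_n^2=\|Y\|_n^2-2y^\top\theta+\theta^\top\Gamma\theta$. Finally, with unit vectors $e_k$ and $e_{kl}=e_k-\operatorname{sgn}(\Gamma_{kl})e_l$,
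\[
LT=\sum_{k<l}|\Gamma_{kl}|\,e_{kl}e_{kl}^\top+\sum_k\Bigl(L-\sum_l|\Gamma_{kl}|\Bigr)e_ke_k^\top .
\]
All weights are nonnegative. So $\zeta$ is a sum of $O(p)$ independent Gaussian vectors, each with at most two nonzero entries.
\end{proof}

Without noise, step 2 would return the vector $v(\theta)$ with entries
\[
v_\lambda(\theta)=\theta_\lambda+\langle f_0-f_\theta,\psi_\lambda\rangle_n/L=(T\theta)_\lambda+\langle f_0,\psi_\lambda\rangle_n/L .
\]
Call $(\theta,\theta')$ a \emph{thresholding step} with constant $C_*$ if, for $v=v(\theta)$,
\begin{align}
&|\theta'_\lambda-v_\lambda|\le C_*\tau_n&&\text{for all }\lambda,\label{eq:T1}\\
&|v_\lambda|\ge\tau_n/C_*\ \text{ and }\ |\theta'_\lambda|\le(1+c_0)|v_\lambda|&&\text{for all mothers with }\theta'_\lambda\ne0.\label{eq:T2}
\end{align}
The following deterministic fact is proved in Section \ref{sec:key}.

\begin{proposition}\label{prop:key}
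Let Assumption \ref{as:design} hold and $\|f_0\|_\infty\le R$. Given $C_*$ and $R'$, there are $C,M$ with the following property. If $\|\theta^0\|\le R'$, $t\ge C\log n$, and consecutive terms of $\theta^0,\dots,\theta^t$ form thresholding steps with constant $C_*$, then $\theta^t\in\cG_n(M)$.
\end{proposition}

Put $k=2\sqrt{\xi+1}$, so that $A_0=81k^2/c_0^3$ and $n^{-k^2/2}=n^{-2\xi-2}$. Put $k'=\sqrt{k^2+2A'}$. Let $\Omega_n$ be the event on which
\[
\max_\lambda|\langle\varepsilon,\psi_\lambda\rangle_n|\le k\sigma_0\sqrt L\,\tau_n,\qquad\|\varepsilon\|_n\le2\sigma_0,\qquad\min_\theta\|Y-f_\theta\|_n^2\ge\sigma_0^2/2 .
\]
Projecting $\varepsilon$ off the span of $f_0$ and the $\psi_\lambda$ shows that the minimum is at least $\sigma_0^2/n$ times a $\chi^2_{n-p-1}$ variable. Gaussian and chi-square tail bounds thus give $\mathrm P(\Omega_n^c)\lesssim n^{-2\xi-1}$.

\begin{lemma}\label{lem:crude}
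There are constants $C_1,R',\sigma_1,c>0$, with $R'\ge R$ and $c_0R'\ge1+R/\sqrt a$, such that on $\Omega_n$:
\begin{enumerate}
\item[(i)] the prior conditioned on $\|\theta\|\le1$ has density at most $e^{C_1n}$ with respect to the posterior of $\theta$;
\item[(ii)] $\Pi(\|\theta\|>R'\mid Y)\le e^{-(C_1+1)n}$;
\item[(iii)] $\Pi(\sigma\notin[\sigma_0/2,\sigma_1]\mid Y,\theta)\le e^{-cn}$ whenever $\|\theta\|\le R'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption \ref{as:prior}, the unit ball has prior mass at least $(1-n^{-A})^pn^{-A'2^{dJ_0}}\ge n^{-C}$. After integrating out $\sigma$, the likelihood is proportional to $(2\beta_2/n+\|Y-f_\theta\|_n^2)^{-\beta_1-n/2}$. For known variance it is proportional to $\exp\{-n\|Y-f_\theta\|_n^2/(2\sigma_0^2)\}$. On $\Omega_n$,
\[
\max\{\sigma_0/\sqrt2,\ \sqrt a\|\theta\|-R-2\sigma_0\}\le\|Y-f_\theta\|_n\le\sqrt L\|\theta\|+R+2\sigma_0 .
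\]
So the supremum of the likelihood is at most $e^{Cn}$ times its infimum over the unit ball, which gives (i). Its supremum over $\|\theta\|>R'$ is at most $e^{-C'n}$ times that infimum, where $C'\to\infty$ as $R'\to\infty$. This gives (ii). For (iii), the conditional law of $\sigma^2$ is that of $(2\beta_2+n\|Y-f_\theta\|_n^2)/\chi^2_{n+2\beta_1}$.
\end{proof}

Let $\bar\theta$ be $\theta$ with all mother coefficients of modulus at most $\rho_n$ set to zero. Then $\|\theta-\bar\theta\|\le n^{-3/2}$, and $\|D^r(f_\theta-f_{\bar\theta})\|_\infty\lesssim n^{-1/2}$ for $|r|\le\eta$ by \eqref{eq:wav}. Hence $\bar\theta\in\cG_n(M)$ implies $\theta\in\cG_n(M+1)$.

\begin{lemma}\label{lem:step}
Let $\sigma\in[\sigma_0/2,\sigma_1]$ and $u=\sigma\tau_n/\sqrt L$. Suppose that $|z_\lambda-v_\lambda(\theta)|\le3ku$ and $|\theta'_\lambda-z_\lambda|\le k'u$ for all $\lambda$. Suppose also that
\[
|z_\lambda|\ge\sqrt{c_0A}\,u\quad\text{and}\quad|\theta'_\lambda|\le|z_\lambda|+ku\qquad\text{for all mothers with }|\theta'_\lambda|>\rho_n .
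\]
Then $(\bar\theta,\bar\theta')$ is a thresholding step, with a constant independent of $n$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $v=v(\bar\theta)$. Since $\|T\|\le1$, we have $|z_\lambda-v_\lambda|\le4ku$, and \eqref{eq:T1} follows from $u\asymp\tau_n$. Also $\sqrt{c_0A}\ge9k/c_0$. A mother with $\bar\theta'_\lambda\ne0$ therefore has $|v_\lambda|\ge5ku/c_0$ and $|\theta'_\lambda|\le|v_\lambda|+5ku\le(1+c_0)|v_\lambda|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix data in $\Omega_n$, and consider one iteration from a state with $\|\theta\|\le R'$. Then $\|v(\theta)\|\le(1-c_0)R'+R/\sqrt L\le R'-1$. Outside an event of probability $\lesssim pn^{-k^2/2}$, we have $\sigma\in[\sigma_0/2,\sigma_1]$ and $\|\zeta\|_\infty\le k\sqrt{\log n}$. As $u=s\sqrt{\log n}$, this gives
\[
|z_\lambda-v_\lambda(\theta)|\le|\langle\varepsilon,\psi_\lambda\rangle_n|/L+s|\zeta_\lambda|\le3ku .
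\]
In particular $|z_\lambda|\le R'$. By Lemma \ref{lem:wn}, the other hypotheses of Lemma \ref{lem:step} hold outside a further event of probability $\lesssim pn^{-k^2/2}$. Then $(\bar\theta,\bar\theta')$ is a thresholding step. Moreover $\|\theta'-v(\theta)\|\lesssim\sqrt p\,\tau_n\to0$, so $\|\theta'\|\le R'$.

By induction, from any start with $\|\theta^0\|\le R'$, the first $n^\xi$ transitions of $(\bar\theta^t)$ are thresholding steps, except with probability $\lesssim n^{-\xi-1}$. Proposition \ref{prop:key} gives the first assertion. For the second, draw $\theta^0$ from the posterior and use Lemma \ref{lem:crude}(ii). The state at time $\lceil C\log n\rceil$ again has the posterior distribution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In (a), \eqref{eq:wav} gives $\|D^r(f_0-K_Jf_0)\|_\infty\lesssim2^{-J(\alpha-|r|)}$. So some $J$ with $2^J\asymp(n/\log n)^{1/(2\alpha+d)}$ is admissible at every point. Here $J\le J_n$ for large $n$ because $\alpha\ge\alpha_0$. The triangle inequality gives (a).

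In (b), $f_0-K_Jf_0=(I-K_J)(f_0-P)$, whose modulus at $x'$ is $\lesssim(2^{-J}+\|x'-x\|)^{\alpha(x)}$. The same choice of $J$, with $\alpha(x)$ in place of $\alpha$, is admissible at $x$.

In (c), take $J$ as in (a). The definition of $\cG_n(M)$ gives $\widehat J\le J+M+1$. Since $f_{\bar\theta}\in V_{\widehat J}$ and the $K_j$ are uniformly bounded on $L_\infty$,
\[
c2^{-\widehat J\alpha}\le\|(I-K_{\widehat J})(f_0-f_{\bar\theta})\|_\infty\lesssim2^{-J\alpha}.
\]
Thus $|\widehat J-J|\lesssim1$, and (c) follows from (a) with $r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Fix data in $\Omega_n$. The conditional law of $\theta_\lambda$ is $\Pi_\lambda(\cdot\mid z^*_\lambda,s_\lambda)$, where
\[
z^*_\lambda=\theta_\lambda+(y-\Gamma\theta)_\lambda/\Gamma_{\lambda\lambda},\qquad s_\lambda^2=\sigma^2/(n\Gamma_{\lambda\lambda}).
\]
The value $z^*_\lambda$ does not depend on $\theta_\lambda$, and it is bounded by a constant $R''$ when $\|\theta\|\le R'$. Let $B_\lambda$ be the set of states for which $\sigma\in[\sigma_0/2,\sigma_1]$, $|z^*_\lambda|\le R''$, and $(\theta_\lambda,z^*_\lambda,s_\lambda)$ violates a conclusion of Lemma \ref{lem:wn}. Let $B_\sigma=\{\|\theta\|\le R',\ \sigma\notin[\sigma_0/2,\sigma_1]\}$. If $P_i$ is the kernel that redraws coordinate $i$, then $\mu P_i(B_i)\lesssim n^{-k^2/2}$ for every law $\mu$.

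Take a state with $\|\theta\|\le R'$ outside all the $B_i$. Put $w_\lambda=\Gamma_{\lambda\lambda}/L\in[c_0,1]$ and
\[
z_\lambda=(1-w_\lambda)\theta_\lambda+w_\lambda z^*_\lambda=\theta_\lambda+(y-\Gamma\theta)_\lambda/L .
\]
Then $|z_\lambda-v_\lambda(\theta)|\le2ku$. Since $s_\lambda\sqrt{\log n}=u/\sqrt{w_\lambda}$, we also have $|\theta_\lambda-z_\lambda|\le k'u$. For a mother with $|\theta_\lambda|>\rho_n$, the numbers $\theta_\lambda$ and $z^*_\lambda$ have the same sign. Hence
\[
|z_\lambda|\ge w_\lambda|z^*_\lambda|\ge\sqrt{c_0A}\,u,\qquad|\theta_\lambda|-|z_\lambda|=w_\lambda(|\theta_\lambda|-|z^*_\lambda|)\le ku .
\]
By Lemma \ref{lem:step}, $(\bar\theta,\bar\theta)$ is a thresholding step. Proposition \ref{prop:key}, applied to a constant sequence, gives $\theta\in\cG_n(M)$ for a suitable $M$.

Let $\mu_t$ be the law of the chain given the data, and let $\mu_*$ be the posterior. Lemma \ref{lem:crude} and invariance give $\mu_t\le e^{C_1n}\mu_*$, so $\mu_t(\|\theta\|>R')\le e^{-n}$. The chain rule for relative entropy gives $\mathrm{KL}(\mu_t\|\mu_*)=\mathrm{KL}(\mu_tP_i\|\mu_*)+\mathrm{KL}(\mu_t\|\mu_tP_i)$. By convexity,
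\[
\frac1{p+1}\sum_i\mathrm{KL}(\mu_t\|\mu_tP_i)\le\mathrm{KL}(\mu_t\|\mu_*)-\mathrm{KL}(\mu_{t+1}\|\mu_*).
\]
The right side sums over $t$ to at most $C_1n$. The variational formula for entropy, applied to the indicator of $B_i$, gives $\mu_t(B_i)\le\mathrm{KL}(\mu_t\|\mu_tP_i)+2\mu_tP_i(B_i)$. Sum over $i$ and average over $t$.
\end{proof}

\subsection{From thresholding steps to pointwise bounds}\label{sec:key}
\begin{proof}[Proof of Proposition \ref{prop:key}]
Fix $x$ and a level $J$ admissible at $x$. No constant below depends on them. We regard $T$ as the operator on $V_{J_n}$ with $\langle Th,h'\rangle=\langle h,h'\rangle-\langle h,h'\rangle_n/L$.

\emph{Step 1: a local norm in which $T$ contracts.} Let $(e_i)$ be the orthonormal basis formed by the $\varphi_{J,k}$, to which we assign level $J-1$, and the $\psi_\lambda$ with $J\le|\lambda|<J_n$. All their supports have diameter at most $C_02^{-J}$. For $0<q<1$ put
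\[
m_i=\lfloor2^J\operatorname{dist}(x,\supp e_i)/C_0\rfloor,\qquad|h|_q^2=\sum_iq^{2m_i}\langle h,e_i\rangle^2 .
\]
If two supports meet, then $|m_i-m_{i'}|\le1$. Otherwise $T_{ii'}=0$. So the matrix $(z^{1+m_i-m_{i'}}T_{ii'})$ is a polynomial in the complex variable $z$, and its norm equals $\|T\|$ on the unit circle. By the maximum principle,
\begin{equation}\label{eq:CT}
|Th|_q\le q^{-1}(1-c_0)|h|_q\qquad\text{for all }0<q<1 .
\end{equation}
From now on fix $q<1$ such that $\varrho:=(1-c_0^2)/q^2<1$.

\emph{Step 2: the local error decays geometrically.} Put $F=f_0-K_Jf_0$ and
\[
h^t=f_{\theta^t}-K_Jf_0,\qquad w^t=f_{v(\theta^t)}-K_Jf_0=Th^t+\beta,\qquad\beta=L^{-1}\sum_i\langle F,e_i\rangle_ne_i .
\]
Let $\beta^{(m)}$ be the part of $\beta$ with $m_i=m$. It is supported in a ball about $x$ of radius $\lesssim(m+1)2^{-J}$. This ball has empirical measure $\lesssim(m+1)^d2^{-Jd}$, and $|F|\lesssim\tau_n2^{Jd/2}(m+1)^\eta$ on it. Therefore
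\[
\|\beta^{(m)}\|_2^2=L^{-1}\langle F,\beta^{(m)}\rangle_n\lesssim\tau_n(m+1)^{\eta+d/2}\|\beta^{(m)}\|_2 ,
\]
and so $|\beta|_q\lesssim\tau_n$.

By \eqref{eq:T1} and \eqref{eq:wav}, $\|K_J(h^{t+1}-w^t)\|_\infty\lesssim\tau_n\sum_{j<J}2^{jd/2}\lesssim\tau_n2^{Jd/2}$. The coefficients of this function on the $\varphi_{J,k}$ are thus $\lesssim\tau_n$. Only $O((m+1)^d)$ of these fathers have $m_i=m$, so $|K_J(h^{t+1}-w^t)|_q\lesssim\tau_n$. For $|\lambda|\ge J$, the coefficients of $h^{t+1}$ and $w^t$ are $\theta^{t+1}_\lambda$ and $w^t_\lambda:=v_\lambda(\theta^t)$, and \eqref{eq:T2} applies. With \eqref{eq:CT} we obtain
\[
|h^{t+1}|_q\le(1+c_0)|w^t|_q+C\tau_n\le\varrho|h^t|_q+C'\tau_n .
\]
Let $S_t=\{\lambda:|\lambda|\ge J,\ \theta^{t+1}_\lambda\ne0\}$. Since $|h^0|_q\le R+R'$, there is $t_1\lesssim\log n$ such that
\begin{equation}\label{eq:energy}
|h^t|_q+|w^t|_q\lesssim\tau_n\quad\text{and}\quad\sum_{\lambda\in S_t}q^{2m_\lambda}\lesssim1\qquad\text{for }t\ge t_1 .
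\end{equation}
The second bound follows from the first, because $|w^t_\lambda|\ge\tau_n/C_*$ on $S_t$.

\emph{Step 3: selected coefficients cannot stay at fine levels.} By \eqref{eq:energy}, only boundedly many coefficients of level at least $J$ are selected near $x$. A single one at a very fine level would still spoil the pointwise bound. To exclude this, define for $J\le j<J_n$
\[
H_j(t)^2=\sum_{\lambda\in S_t,\ |\lambda|\ge j}q^{4m_\lambda}(w^t_\lambda)^2 .
\]
Write $h_l$, $h_{<j}$ and $h_{\ge j}$ for the parts of $h$ at the indicated levels of the basis $(e_i)$. By \eqref{eq:T2}, $|h^t_{\ge j}|_{q^2}\le(1+c_0)H_j(t-1)$. For $|\lambda|\ge j$, orthogonality gives
\begin{equation}\label{eq:split}
w^t_\lambda=\langle Th^t_{\ge j},\psi_\lambda\rangle+L^{-1}\langle F-h^t_{<j},\psi_\lambda\rangle_n .
\end{equation}
On $\supp\psi_\lambda$ we have $|F|\lesssim q^{-m_\lambda}\tau_n2^{Jd/2}$. There we also have $|h^t_l(\cdot)|\lesssim q^{-m_\lambda}2^{ld/2}|h^t_l|_q$, since only basis functions with $m_i\le m_\lambda+1$ contribute. Assumption \ref{as:design} gives $\langle1,|\psi_\lambda|\rangle_n\lesssim2^{-jd/2}$. The last term of \eqref{eq:split} is therefore $\lesssim q^{-m_\lambda}G_j(t)$ in modulus, where
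\[
G_j(t)=2^{-(j-J)d/2}\tau_n+\sum_{l=J-1}^{j-1}2^{-(j-l)d/2}|h^t_l|_q .
\]
Apply \eqref{eq:CT} with $q^2$ in place of $q$, and then the second bound in \eqref{eq:energy}. For $t>t_1$,
\[
H_j(t)\le\varrho H_j(t-1)+CG_j(t)\Bigl(\sum_{\lambda\in S_t}q^{2m_\lambda}\Bigr)^{1/2}\le\varrho H_j(t-1)+C'G_j(t).
\]
Young's convolution inequality gives $\sum_jG_j(t)^2\lesssim\tau_n^2+|h^t|_q^2\lesssim\tau_n^2$. So $H(t)=(\sum_jH_j(t)^2)^{1/2}$ satisfies $H(t)\le\varrho H(t-1)+C\tau_n$, with $H(t_1)\lesssim\sqrt{J_n}\,\tau_n$. After $O(\log n)$ further steps,
\[
H(t)^2=\sum_{\lambda\in S_t}(|\lambda|-J+1)\,q^{4m_\lambda}(w^t_\lambda)^2\lesssim\tau_n^2 .
\]
If $\lambda\in S_t$ and $x\in\supp\psi_\lambda$, then $m_\lambda=0$ and $|w^t_\lambda|\ge\tau_n/C_*$. Hence $|\lambda|-J\lesssim1$. This is the second requirement in the definition of $\cG_n(M)$.

Only boundedly many $e_i$ now contribute to $D^rh^{t+1}(x)$. They have level $J+O(1)$, and their coefficients are $\lesssim\tau_n$ by \eqref{eq:energy}. The first requirement follows from \eqref{eq:wav}.
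\end{proof}

\subsection{Proof of the result in Section 5}
\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $H$ be a graph as in Lemma \ref{lem:mis}, with large size parameter $m$ and independence number $\iota$. We construct $(f_0,g)$ so that a posterior draw reveals a largest independent set. Small rational constants are chosen in this order: an absolute constant $c_1$; then $\delta\le1/132$, depending on $\nu$ and the basis; then $\epsilon\le1/10$. Limits are taken as $m\to\infty$.

\emph{Step 1: cubes.} Let $\ell$ be the least power of two with $\ell\ge64m^2$. To the vertex $v=(i,k)$ attach the cube
\[
\cQ_v=(i\ell+k\ell/2,\,k\ell,\,0)+\{0,\dots,\ell-1\}^3,
\]
and let $\cV$ be the union of these disjoint cubes. A pair of nearest neighbours of $\mathbb Z^3$ is an \emph{inner edge} if it lies in one cube. It is a \emph{cross edge} if it joins $\cQ_v$ to $\cQ_{v'}$ for an edge $vv'$ of $H$. Each edge of $H$ gives at least $\ell^2/2$ cross edges. Let $\Delta\succeq0$ be the graph Laplacian of the inner edges, let $B$ be the adjacency matrix of the cross edges, and put
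\[
G^0=I+\delta\Delta,\qquad G=G^0+\delta B .
\]
The absolute row sums of $G^0-I$ and $G-I$ are at most $12\delta$, and $G^0\one=\one$.

For $S\subset\cV$, a \emph{defect} is an inner edge with exactly one end in $S$, or a cross edge with both ends in $S$. Let $D(S)$ count the defects, and let $s_v=|S\cap\cQ_v|/\ell^3$. The set
\[
\mathcal I(S)=\{v:s_v>7/8,\text{ and }s_{v'}\le7/8\text{ for all neighbours }v'\text{ of }v\}
\]
is independent in $H$. We claim that, for an absolute constant $C$,
\begin{equation}\label{eq:decode}
\sum_vs_v\le|\mathcal I(S)|+CD(S)/\ell^2 .
\end{equation}
If $s_v\le7/8$, then $\cQ_v$ contains at least $s_v\ell^2/8$ defects, by Lemma \ref{lem:cube}(i). If $s_v,s_{v'}>7/8$ for an edge $vv'$, extend $\ell^2/2$ of its cross edges to disjoint segments of $2\ell$ sites in $\cQ_v\cup\cQ_{v'}$. A segment without a defect has at least $\ell$ sites outside $S$, and the two cubes have fewer than $\ell^3/4$ such sites. So at least $\ell^2/4$ segments contain a defect. Each defect is counted for boundedly many $v$, and \eqref{eq:decode} follows.

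\emph{Step 2: the design.} After an integer shift, the univariate Daubechies wavelet $\psi$ is supported on $[0,E]$ for an integer $E\ge3$. It vanishes identically on no subinterval of $[0,E]$, by the local linear independence of the translates of the father wavelet \cite{lm}. Let $j$ be the least integer with $2^j\ge8Em\ell$, and put
\[
\phi_k(x)=2^{j/2}\psi(2^jx-2^{j-2}-(E-1)k).
\]
Identify the site $(k_1,k_2,k_3)\in\cV$ with the wavelet $\phi_{k_1}(x_1)\phi_{k_2}(x_2)\phi_{k_3}(x_3)\prod_{i>3}\phi_0(x_i)$. It has level $j$ and is supported in $[1/4,3/4]^d$. Take $n$ to be a fixed power of $m$, so large that $|\cV|\le n^\epsilon$ and $2^{jd}\le n^\epsilon$. Then $\cV\subset\Lambda$.

For $|k-k'|\le1$ there are uniformly bounded functions $U_{kk'}$, supported in $\supp\phi_k\cup\supp\phi_{k'}$, such that $\int U_{kk'}\phi_l\phi_{l'}$ is one if $\{l,l'\}=\{k,k'\}$ and zero otherwise. For $U_{kk}$, take a multiple of the indicator of the part of $\supp\phi_k$ outside $\supp\phi_{k\pm1}$. For $U_{k,k+1}$, take a multiple of the nonzero function $\phi_k\phi_{k+1}$, and subtract multiples of $U_{kk}$ and $U_{k+1,k+1}$. By scaling, the bounds do not depend on $j$.

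All the cubes occupy the same range of $k_3$. Thus $G-I=M\otimes I+I\otimes M'$, where $M$ acts on $(k_1,k_2)$ and $M'$ on $k_3$. The entries of $M$ and $M'$ are $O(\delta)$ and vanish except between equal or neighbouring sites. Summing over such unordered pairs, define
\[
g(x)=1+\sum M_{(k_1,k_2),(k_1',k_2')}U_{k_1k_1'}(x_1)U_{k_2k_2'}(x_2)+\sum M'_{k_3k_3'}U_{k_3k_3'}(x_3)+c\,1\{x_1<1/8\},
\]
with $c$ chosen so that $\int g=1$. Then $\|g-1\|_\infty\le C\delta\le\nu$ and $\mathrm E\Gamma_\cV=G$. Moreover,
\begin{equation}\label{eq:orth}
(g-1)\psi_\mu\perp V_j\qquad\text{for all }\mu\in\cV .
\end{equation}
Indeed, the first sum leaves the univariate mother in $x_3$ unchanged, the second leaves the one in $x_1$ unchanged, and the last term vanishes on $\supp\psi_\mu$.

\emph{Step 3: the truth.} Let $\kappa=\log n+2\log(n^A-1)\ge64\log n$ and $\gamma=c_1\delta\kappa$. Let $\chi_\lambda=(\log G^0)_{\lambda\lambda}$, and let $\bar\chi\in[0,1]$ be its average over a cube. Define $t>0$ and $f_0$ by
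\[
t^2=\kappa-1+\bar\chi+\gamma/\ell,\qquad\beta=tG^{-1}\one,\qquad f_0=n^{-1/2}\sum_{\lambda\in\cV}\beta_\lambda\psi_\lambda .
\]
Since $\|\beta\|_\infty\le2t$, we have $f_0\in\mathcal B^\alpha_{\infty,\infty}(R)$ if $\epsilon$ is small. We extend $\beta$ by zero outside $\cV$.

In the power series of $\log(I+\delta\Delta)$, the diagonal entry at $\lambda$ of the $i$th term is the same as on $\mathbb Z^3$ whenever $i$ is less than the distance $d_\lambda$ from $\lambda$ to the complement of its cube. So $|\chi_\lambda-\chi_*|\lesssim2^{-d_\lambda}$ for a number $\chi_*$. Summing gives $|\bar\chi-\chi_*|\lesssim1/\ell$, and then
\begin{equation}\label{eq:chi}
\sum_{\lambda\in Q}|\chi_\lambda-\bar\chi|\le Cr^2\qquad\text{for each subcube $Q$ of side $r$},
\end{equation}
with $C$ absolute.

\emph{Step 4: typical data.} Put $Z=(\sqrt n\langle\varepsilon,\psi_\lambda\rangle_n)_{\lambda\in\Lambda}$, $Z'=(G^0)^{-1}Z_\cV$ and $\widetilde\Gamma=\Gamma+I/n$. With probability tending to one:
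\begin{enumerate}
\item[(E1)] $\widetilde\Gamma$ has spectrum in $[1/2,2]$, and $|\Gamma_{\lambda\mu}-\mathrm E\Gamma_{\lambda\mu}|\le n^{-1/3}$ for $\lambda\in\Lambda$, $\mu\in\cV$;
\item[(E2)] $\|Z\|_\infty\le2\sqrt{\log n}$ and $\|Z'\|_\infty\le t/10$;
\item[(E3)] $|\sum_{\lambda\in Q}\{t(Z_\lambda+Z'_\lambda)+Z_\lambda Z'_\lambda-1\}|\le\gamma r^{3/2}$ for every dyadic subcube $Q$ of any $\cQ_v$, where $r$ is the side of $Q$.
\end{enumerate}
The first part of (E1) follows from the matrix Chernoff inequality, as in Lemma \ref{lem:design}. The second follows from Bernstein's inequality, since $\psi_\lambda\psi_\mu(X_1)$ is $\lesssim n^{(1+\epsilon)/2}$ in modulus and has variance $\lesssim n^\epsilon$. Given a design satisfying (E1), $Z\sim\mathrm N(0,\Gamma)$, and all coordinates of $Z$ and $Z'$ have variance at most $2$. This gives (E2) for small $\epsilon$.

In (E3), the linear part has variance at most $8t^2r^3$. The quadratic part has a matrix of Frobenius norm at most $r^{3/2}$. Its mean is $r^3+o(1)$, by (E1) and because $(G^0)^{-1}G$ has unit diagonal. By the tail bounds for Gaussian linear and quadratic forms, the sum is $\lesssim r^{3/2}(t\sqrt{\epsilon\log n}+\epsilon\log n)$ in modulus, except with probability $\lesssim n^{-2\epsilon}$. There are at most $2n^\epsilon$ dyadic subcubes, so (E3) follows for small $\epsilon$. We now fix data satisfying (E1)--(E3).

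\emph{Step 5: wavelets outside $\cV$.} Put $u=\sqrt n\,y=\Gamma\beta+Z$. Gaussian integration shows that the posterior probability of a support $S$ is proportional to $e^{W(S)/2}$, where
\[
W(S)=u_S^\top\widetilde\Gamma_S^{-1}u_S-\log\det\widetilde\Gamma_S-\kappa|S| .
\]
Let $\bar u=t\one+Z_\cV$. By (E1), $\|u_\cV-\bar u\|_\infty\lesssim t|\cV|n^{-1/3}$, and the absolute row sums of $\widetilde\Gamma_\cV-G$ are $\lesssim|\cV|n^{-1/3}$. Since $|\cV|^2n^{-1/3}\log n\to0$, uniformly in $S\subset\cV$,
\begin{equation}\label{eq:Wbar}
W(S)=\overline W(S)+o(1),\qquad\overline W(S):=\bar u_S^\top G_S^{-1}\bar u_S-\log\det G_S-\kappa|S| .
\end{equation}
For $S\subset\cV$ and $S'\subset\Lambda\setminus\cV$, block inversion gives
\[
W(S\cup S')-W(S)=e_{S'}^\top\Sigma^{-1}e_{S'}-\log\det\Sigma-\kappa|S'| .
\]
Here $\Sigma$ is a Schur complement with spectrum in $[1/2,2]$, and $e=Z+\Gamma h$. The vector $h=\beta-\widetilde\Gamma_S^{-1}u_S$ is supported on $\cV$, and $\|h\|_\infty\le6t$ by diagonal dominance.

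For $\lambda\notin\cV$, we have $(\Gamma h)_\lambda=\int\psi_\lambda(g-1)f_h+o(1)$. The integral vanishes if $|\lambda|<j$, by \eqref{eq:orth}. If $|\lambda|\ge j$, its modulus is at most $\|\psi_\lambda\|_1\|g-1\|_\infty\|f_h\|_\infty\le C\delta t$. So $|e_\lambda|\le\sqrt\kappa/3$ for small $\delta$, and $W(S\cup S')-W(S)\le-\kappa|S'|/2$. Consequently,
\begin{equation}\label{eq:out}
\sum_{S'\subset\Lambda\setminus\cV}e^{W(S\cup S')/2}\le(1+e^{-\kappa/4})^pe^{W(S)/2}\le2e^{W(S)/2}.
\end{equation}

\emph{Step 6: the cost of a defect.} Let $w=(G^0)^{-1}\bar u=t\one+Z'$, whose entries lie in $[0.9t,1.1t]$. Put $q_\lambda=\bar u_\lambda w_\lambda-\chi_\lambda-\kappa$ and $q(S)=\sum_{\lambda\in S}q_\lambda$. We claim that
\begin{equation}\label{eq:defect}
\overline W(S)\le q(S)-\delta\kappa D(S)/2,\qquad\text{with equality if }D(S)=0 .
\end{equation}
For $\lambda\in S$, let $\varrho_\lambda=\delta\sum_\mu w_\mu$, the sum being over those $\mu$ for which $\lambda\mu$ is a defect. Then $\bar u_S=G_Sw_S-\varrho$, and hence
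\[
\bar u_S^\top G_S^{-1}\bar u_S=\bar u_S^\top w_S-w_S^\top\varrho+\varrho^\top G_S^{-1}\varrho .
\]
We have $0\le\varrho_\lambda\le6.6\delta t$, $\sum_\lambda\varrho_\lambda\ge0.9\delta tD(S)$ and $G_S^{-1}\preceq2I$. So the last two terms add up to at most $-(0.9-13.2\delta)t\sum_\lambda\varrho_\lambda\le-0.72\,\delta t^2D(S)$.

For the determinant, the matrices $G_S\oplus G^0_{\cV\setminus S}$ and $G^0$ differ by at most $2\delta D(S)$ in trace norm. Both are within $1/2$ of $I$ in operator norm. By the power series, their logarithms differ by at most $4\delta D(S)$ in trace norm. Summing diagonal entries over $S$ gives $|\log\det G_S-\sum_{\lambda\in S}\chi_\lambda|\le4\delta D(S)$. As $t^2/\kappa\to1$, this proves \eqref{eq:defect}.

\emph{Step 7: the posterior solves the instance.} By the choice of $t$,
\[
q_\lambda-\gamma/\ell=\{t(Z_\lambda+Z'_\lambda)+Z_\lambda Z'_\lambda-1\}+(\bar\chi-\chi_\lambda).
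\]
Thus (E3) gives $|q(\cQ_v)-\gamma\ell^2|\le\gamma\ell^{3/2}\le\gamma\ell^2/(8m)$. By (E3) and \eqref{eq:chi}, Lemma \ref{lem:cube}(ii) applies to $q_\lambda-\gamma/\ell$ on each cube. Also $\log\ell\le\gamma$ for small $\epsilon$. Together with \eqref{eq:decode}, this gives
\[
q(S)\le\sum_vs_vq(\cQ_v)+C\gamma D(S)\le\gamma\ell^2\bigl(|\mathcal I(S)|+\tfrac18\bigr)+C'\gamma D(S),
\]
with $C'$ absolute. Choose $c_1\le1/(4C')$. Then \eqref{eq:defect} yields
\[
\overline W(S)\le\gamma\ell^2\bigl(|\mathcal I(S)|+\tfrac18\bigr)-\delta\kappa D(S)/4 .
\]
The union $S^*$ of the cubes of a largest independent set has no defect, so $\overline W(S^*)\ge\gamma\ell^2(\iota-\frac18)$. A set $S\subset\cV$ is determined by its defective inner edges and one bit per cube. For $\epsilon<8\delta$, it follows that
\[
\sum_{S\subset\cV}e^{-\delta\kappa D(S)/8}\le2^m(1+n^{-8\delta})^{3|\cV|}\le2^{m+1}.
\]
Combining these bounds with \eqref{eq:Wbar} and \eqref{eq:out},
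\begin{equation}\label{eq:solve}
\Pi\bigl(|\mathcal I(S(\theta)\cap\cV)|<\iota\mid X,Y\bigr)\lesssim2^me^{-3\gamma\ell^2/8}\to0 .
\end{equation}

\emph{Step 8: the reduction.} Suppose that some algorithm has expected error at most $1-c$, with $c>0$, for all large $n$ and all pairs in the class. Run it on data from the pair just constructed. By \eqref{eq:solve}, the independent set $\mathcal I(\widehat S\cap\cV)$ has size $\iota$ with probability at least $c-o(1)$.

These data can be simulated in time polynomial in $m$. The function $\psi$ is Lipschitz, and its refinement equation allows it to be evaluated to any inverse polynomial accuracy in polynomial time. The same is then true of the constants defining $U_{kk'}$, and it is true of $t$ and $\beta$. So $g$ and $f_0$ can be replaced by rational step functions on a dyadic grid of polynomial size, with uniform error $O(n^{-2})$. This changes the law of the data by $O(1/n)$ in total variation. Polynomially many digits of uniform and normal variables can be generated with total variation error $o(1)$.

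The output is always an independent set. Repeating a bounded number of times therefore puts the problem of Lemma \ref{lem:mis} in RP, and $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Technical lemmas}
The first lemma contains all that we use about white noise posteriors. It is a form of the thresholding behaviour found for spike-and-slab priors in \cite{hrs}.

\begin{lemma}\label{lem:wn}
Let Assumption \ref{as:prior} hold with $A\ge k^2$, and let $k'=\sqrt{k^2+2A'}$. Let $s\asymp n^{-1/2}$, $|z|\lesssim1$, $u=s\sqrt{\log n}$ and $\theta\sim\Pi_\lambda(\cdot\mid z,s)$. Except with probability $\lesssim n^{-k^2/2}$:
\begin{enumerate}
\item[(i)] $|\theta-z|\le k'u$;
\item[(ii)] $|\theta|\le|z|+ku$;
\item[(iii)] if $\psi_\lambda$ is a mother and $|\theta|>\rho_n$, then $\theta z>0$ and $|z|\ge\sqrt A\,u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The normalizing constant of $\Pi_\lambda$ is $\gtrsim n^{-A'}$, while $\{|\theta-z|>k'u\}$ has unnormalized mass at most $n^{-k'^2/2}$. This gives (i).

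For (ii), assume $z\ge0$. Since the prior density is nonincreasing, a shift by $ku$ shows that the posterior mass of $(z+ku,\infty)$ is at most $n^{-k^2/2}$ times that of $(z,\infty)$. By symmetry of the prior, $(-\infty,-z-ku)$ has no more mass than $(z+ku,\infty)$.

For (iii), symmetry shows that the normalizing constant is at least
\[
e^{-z^2/(2s^2)}\int_{|\theta|\le\rho_n}e^{-\theta^2/(2s^2)}\cosh(\theta z/s^2)\,\pi_\lambda(d\theta)\ge\tfrac12e^{-z^2/(2s^2)} .
\]
The set $\{|\theta|>\rho_n,\ (\theta-z)^2>z^2-Au^2\}$ has unnormalized mass at most $n^{-A}n^{A/2}e^{-z^2/(2s^2)}$. Its probability is thus at most $2n^{-A/2}$. Finally, $(\theta-z)^2\le z^2-Au^2$ implies both conclusions of (iii).
\end{proof}

\begin{lemma}\label{lem:design}
(i) If the $X_i$ are independent with density $g$, where $0<g_-\le g\le g_+$, then Assumption \ref{as:design} holds with $a=g_-/2$ and $b=2g_+$, with probability at least $1-e^{-c(\log n)^2}$ for large $n$.

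(ii) Assumption \ref{as:design} holds for large $n$ if $[0,1]^d$ can be partitioned into $n$ sets of volume $1/n$, the $i$th of which lies within distance $Cn^{-1/d}$ of $X_i$.
\end{lemma}

\begin{proof}
(i) The matrix $\Gamma$ is a sum of independent positive semidefinite matrices of norm $n^{-1}\sum_\lambda\psi_\lambda(X_i)^2\lesssim p/n$, and $g_-I\preceq\mathrm E\Gamma\preceq g_+I$. By the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, for fixed $0<e<1$ its spectrum lies in $[(1-e)g_-,(1+e)g_+]$ except with probability $2p\exp(-cn/p)$. The scalar Chernoff inequality bounds the counts in the same way, and $n/p\ge(\log n)^2$.

(ii) For $f\in V_{J_n}$, let $\tilde f$ equal $f(X_i)$ on the $i$th set, so that $\|\tilde f\|_2=\|f\|_n$. Expand $f$ in the $\varphi_{J_n,k}$, and use their gradient bound and bounded overlap. This gives $\|f-\tilde f\|_2\lesssim2^{J_n}n^{-1/d}\|f\|_2=o(\|f\|_2)$. The sets attached to the design points of a dyadic cube of side $2^{-J_n}$ lie in the concentric cube of twice that side. So there are at most $2^dn/p$ such points.
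\end{proof}

\begin{lemma}\label{lem:cube}
Let $\cQ\subset\mathbb Z^3$ be a cube whose side $\ell\ge2$ is a power of two, and let $S\subset\cQ$. For a dyadic subcube $Q$, let $r_Q$ be its side and $s_Q=|S\cap Q|/|Q|$. Let $\partial_Q$ count the nearest neighbour pairs in $Q$ with exactly one point in $S$.
\begin{enumerate}
\item[(i)] $s_Q(1-s_Q)r_Q^2\le\partial_Q$.
\item[(ii)] If $|\sum_{\lambda\in Q}x_\lambda|\le\gamma r_Q^{3/2}+Cr_Q^2$ for all dyadic $Q$, then, up to an absolute constant,
\[
\Bigl|\sum_{\lambda\in S}x_\lambda-s_\cQ\sum_{\lambda\in\cQ}x_\lambda\Bigr|\lesssim(\gamma+C\log\ell)\,\partial_\cQ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Join each point of $S\cap Q$ to each point of $Q\setminus S$ by the path that changes the three coordinates in order. There are $s_Q(1-s_Q)r_Q^6$ paths, and each uses a pair counted by $\partial_Q$. No pair is used by more than $r_Q^4$ paths.

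(ii) Write $1_S-s_\cQ=\sum_Q\sum_{Q'}(s_{Q'}-s_Q)1_{Q'}$, where $Q$ runs over the dyadic cubes of side at least two and $Q'$ over the eight children of $Q$. By (i), $|s_{Q'}-s_Q|\le16s_Q(1-s_Q)\le16\partial_Q/r_Q^2$. The quantity to be bounded is therefore $\lesssim\sum_Q\partial_Q(\gamma r_Q^{-1/2}+C)$. For each side length, the $\partial_Q$ sum to at most $\partial_\cQ$.
\end{proof}

\begin{lemma}\label{lem:mis}
Join each $(i,k)\in\mathbb Z^2$ to $(i+1,k)$, $(i,k+1)$ and $(i-1,k+1)$. Consider subgraphs of this triangular lattice, not necessarily induced, with at most $m$ vertices, all in $\{0,\dots,m\}^2$, where $m$ is given in unary. Deciding whether such a graph has an independent set of a given size is NP-complete.
\end{lemma}

\begin{proof}
The problem is NP-complete for planar graphs of degree at most three \cite{gj}. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint paths \cite{val}. Dilate the drawing by $8$. In each path, replace a middle edge of one dilated unit segment by the other two sides of a lattice triangle. The paths stay internally disjoint and now have odd length. Replacing an edge by a path of length $2r+1$ raises the independence number by exactly $r$.
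\end{proof}

\end{document}
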